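# Dominant solutions of stochastic inverse eigenvalue problems with partial eigendata: two eigenpairs versus three

Claude

*Autonomous unpublished manuscript*

**Summary**

We ask whether the eigenpairs prescribed in a stochastic inverse eigenvalue problem can be made the dominant eigenpairs of a solution. The trivial eigenpair, common to all row stochastic matrices, is not counted. If at most two eigenpairs are prescribed, then every solvable problem has a dominant solution, and one is constructed by corner cutting. With three eigenpairs the situation is different. For any finite list of nonzero numbers in the open unit disc, there are three eigenpairs with arbitrarily small eigenvalues for which the problem is solvable and every solution has that list in its spectrum. The order of the matrix depends on the list. Moreover, deciding whether a solvable problem with three eigenpairs has a dominant solution is NP-hard.

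**KEYWORDS**

compound matrix, inverse eigenvalue problem, NP-hardness, stochastic matrix, subdominant eigenvalue

## 1 | INTRODUCTION

An inverse eigenvalue problem asks for a matrix with a given structure and given spectral data [1]. If only a few eigenpairs are given, the other eigenvalues are left uncontrolled. This matters for a stochastic matrix, that is, a nonnegative matrix with unit row sums, because its largest eigenvalues govern the convergence of the associated Markov chain.

Yao, Bai, and Zhao [2] studied the stochastic inverse eigenvalue problem with partial eigendata. We state it in real form, in which two conjugate eigenpairs contribute two columns to $X$ and a 2-by-2 block to $\Lambda$.

**StIEP-ED.** *Given $X\in\mathbb R^{n\times p}$ and $\Lambda\in\mathbb R^{p\times p}$, find a stochastic matrix $C$ with $CX=X\Lambda$.*

Every stochastic matrix has the eigenpair $(1,\mathbf e)$, where $\mathbf e$ is the vector of ones. We do not count this pair, and we always assume that $[\mathbf e\ X]$ has rank $p+1$. The spectrum of a solution then consists of $1$, the eigenvalues $\lambda_1,\dots,\lambda_p$ of $\Lambda$, and $n-p-1$ *unprescribed* eigenvalues. The random tests in [2] prescribe the eigenvalues of largest modulus of a test matrix, but nothing in the problem requires them to be the largest in the reconstructed matrix. This suggests the following problem.

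**Dominant StIEP-ED.** *Find a solution of the StIEP-ED whose unprescribed eigenvalues all have modulus at most $\min_k|\lambda_k|$.*

We call such a solution *dominant*.

The closest earlier results concern eigenvalues without prescribed eigenvectors. Using the invariant polygons of Dmitriev and Dynkin [3], Karpelevič [4] determined the set of all eigenvalues of stochastic matrices of order $n$. Kirkland, Laffey, and Šmigoc [5, Corollary 5.2] used the description of its boundary to show that each of its points is a subdominant eigenvalue of some stochastic matrix of order $n\ge2$. Verbeken and Ginis [6] recently studied later positions in the ordering by modulus. They also proved that Meehan's value $s=0.519\ldots$ is the least for which $(3+s,3,-2,-2,-2)$ is the spectrum of a nonnegative matrix. Since traces are nonnegative, this list already shows that three eigenvalues cannot always be made dominant. That nonnegativity can force additional eigenvalues is also familiar from positive realization theory [7].

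We prove that for $p\le2$ every solvable StIEP-ED has a dominant solution (Theorem 1). This extends the result of [5] to prescribed eigenvectors and to two real eigenvalues, and the proof does not use Karpelevič's theorem. For $p=3$, we show that the eigendata can force any finite list of nonzero eigenvalues in the open unit disc (Theorem 2), and that deciding dominance is NP-hard (Theorem 3).

Several of our tools are classical. The use of compound matrices to order eigenvalues goes back to Gantmacher and Krein [8]. For cyclic variation diminishing matrices see [9], for the relation between corner cutting and total positivity see [10], and for the clipping procedure in Algorithm 1 see [11]. Coding with marker words is standard in symbolic dynamics [12]. The first step in the proof of Theorem 3 adapts the reduction of Blondel and Tsitsiklis [13] for stable matrices in interval families.

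As for notation, $\mathcal S(X,\Lambda)$ is the solution set of the StIEP-ED and $\mathcal W$ is the range of $[\mathbf e\ X]$. We write $\rho(\cdot)$ for the spectral radius, $\odot$ for the Hadamard product, and $\mathrm{Diag}(\mathbf x)$ for the diagonal matrix with diagonal $\mathbf x$. Scalar functions act on vectors entrywise.

Section 2 collects known facts, and Section 3 treats $p\le2$. Section 4 encodes families of Markov chains in three eigenpairs, and Section 5 derives Theorems 2 and 3 from this encoding. Section 6 gives an example of the smallest possible order, and Section 7 concludes.

## 2 | PRELIMINARIES

Let $P\subset\mathbb R^p$ be the convex hull of the rows of $X$. A matrix $C$ lies in $\mathcal S(X,\Lambda)$ exactly when each row of $C$ expresses the corresponding row of $X\Lambda$ as a convex combination of the rows of $X$. Hence the StIEP-ED is solvable if and only if $P\Lambda\subset P$. The unprescribed eigenvalues of $C$ are the eigenvalues of the map that $C$ induces on $\mathbb R^n/\mathcal W$.

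We use the following facts. See [14] for the first three and [15] for the last.

**(F1)** Let $A^{(3)}$ be the matrix of 3-by-3 minors of $A$. Then $(AB)^{(3)}=A^{(3)}B^{(3)}$. If $A$ has eigenvalues $\mu_1,\dots,\mu_m$, then $A^{(3)}$ has eigenvalues $\mu_i\mu_j\mu_k$, $i<j<k$.

**(F2)** A positive eigenvector of a nonnegative matrix belongs to its spectral radius.

**(F3)** (Brauer) If $A\mathbf e=\lambda\mathbf e$, the spectrum of $A+\mathbf e\mathbf v^T$ is that of $A$ with one copy of $\lambda$ replaced by $\lambda+\mathbf v^T\mathbf e$.

**(F4)** (Elsner) If $A$ and $B$ have order $N$, each eigenvalue of either matrix lies within $(\|A\|_2+\|B\|_2)^{1-1/N}\|A-B\|_2^{1/N}$ of an eigenvalue of the other.

## 3 | AT MOST TWO EIGENPAIRS

Suppose first that $p=2$, $\det\Lambda\ne0$, and $P\Lambda\subset P$. Let the rows of $V\in\mathbb R^{m\times2}$ be the vertices of $P$ in counterclockwise order. We cut $P$ down to $P\Lambda$ one side at a time and record the convex combinations used.

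**Algorithm 1** Corner cutting

**Step 0.** Write $P\Lambda=H_1\cap\dots\cap H_m$ with closed half-planes $H_k$. Put $K:=I_m$ and $k:=1$.

**Step 1.** Whenever two cyclically consecutive rows of $KV$ lie strictly on opposite sides of $\partial H_k$, insert between the corresponding rows of $K$ the convex combination of them that gives the crossing point. Then delete the rows of $K$ whose points lie outside $H_k$.

**Step 2.** If $k<m$, increase $k$ by one and return to Step 1.

**Step 3.** Permute the rows of $K$ so that $KV=V\Lambda$.

**Lemma 1.** *Algorithm 1 produces a stochastic matrix $K$ of order $m$ with $KV=V\Lambda$ and $\rho(K^{(3)})=|\det\Lambda|$.*

*Proof.* After the $k$th pass, $K$ has nonnegative entries and unit row sums, and the rows of $KV$ are the vertices of $P\cap H_1\cap\dots\cap H_k$ in counterclockwise order. Thus Step 3 is possible. Its permutation is a cyclic shift if $\det\Lambda>0$, and a cyclic shift followed by a reversal otherwise.

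Deleting a row, repeating a row next to itself in the cyclic order, and shifting the rows cyclically are left multiplications by matrices whose 3-by-3 minors are $0$ or $1$. The reason is that a cyclic permutation of three indices is even. The matrix of an insertion is a convex combination of two repetition matrices that differ in only one row, so its 3-by-3 minors are nonnegative. A reversal permutes the 3-by-3 minors and changes their signs. By (F1),
$$\operatorname{sign}(\det\Lambda)\,K^{(3)}\ge0 .$$

The vector $\mathbf w=[\mathbf e\ V]^{(3)}$ is positive, since its entries are twice the areas of counterclockwise triangles. From $K[\mathbf e\ V]=[\mathbf e\ V]\,\mathrm{blkdiag}(1,\Lambda)$ we get $K^{(3)}\mathbf w=(\det\Lambda)\mathbf w$. Now apply (F2). □

**Theorem 1.** *Let $p\le2$. If the StIEP-ED has a solution, then it has a dominant solution. If it has an entrywise positive solution, then it has an entrywise positive dominant solution.*

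*Proof.* Suppose that $\operatorname{rank}\Lambda\le1$. Then $P\Lambda$ is a possibly degenerate segment with endpoints $\mathbf q_0^TX$ and $\mathbf q_1^TX$, where $\mathbf q_0,\mathbf q_1$ are probability vectors. The position of $\mathbf v\Lambda$ on this segment is an affine function of $\mathbf v\in P$. Hence there is $\mathbf u\in\mathcal W\cap[0,1]^n$ for which
$$C=(\mathbf e-\mathbf u)\mathbf q_0^T+\mathbf u\mathbf q_1^T$$
is a solution. Its range lies in $\mathcal W$, so all its unprescribed eigenvalues vanish.

Otherwise $p=2$ and $|\lambda_1|\ge|\lambda_2|>0$. Number the rows of $X$ so that the first $m$ of them form $V$. Put
$$C=\begin{bmatrix}K&0\\K'&0\end{bmatrix},$$
where $K$ comes from Lemma 1 and $K'$ expresses the remaining rows of $X\Lambda$ as convex combinations of the rows of $V$. Let $\mu\neq0$ be an unprescribed eigenvalue. Then $1,\lambda_1,\lambda_2,\mu$ is a sublist of the spectrum of $K$, and (F1) gives
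$$|1\cdot\lambda_1\cdot\mu|\le\rho(K^{(3)})=|\lambda_1\lambda_2|.$$
Thus $|\mu|\le|\lambda_2|$.

Finally, let $C_+$ be a positive solution with stationary distribution $\boldsymbol\pi>0$. Its eigenvalue $1$ is simple, so $I_p-\Lambda$ is nonsingular and $\boldsymbol\pi^TX=0$. For $\gamma<1$ close to $1$, the matrix $\gamma^{-1}(C_+-(1-\gamma)\mathbf e\boldsymbol\pi^T)$ lies in $\mathcal S(X,\Lambda/\gamma)$. Let $C'$ be a dominant element of that set. Then $\gamma C'+(1-\gamma)\mathbf e\boldsymbol\pi^T$ is a positive element of $\mathcal S(X,\Lambda)$. It is dominant, because its unprescribed eigenvalues are $\gamma$ times those of $C'$. □

**Corollary 1.** *Remove one copy of $1$ from the spectrum of a stochastic matrix $A$ of order $n$, and select a self-conjugate sublist of length one or two. Then some stochastic matrix of order $n$ has $1$ and this sublist as its eigenvalues of largest modulus, with ties allowed.*

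*Proof.* Let $\boldsymbol\pi$ be a stationary distribution of $A$. Then $\boldsymbol\pi^\perp$ is an invariant complement of $\operatorname{span}\{\mathbf e\}$. A suitably ordered real Schur form of $A$ on $\boldsymbol\pi^\perp$ gives $AX=X\Lambda$, where $\Lambda$ has the selected eigenvalues. Apply Theorem 1. □

## 4 | ENCODING MARKOV CHAINS IN THREE EIGENPAIRS

We first place the states of a family of Markov chains on a convex curve, so that convexity alone enforces the permitted transitions. We then lift the curve to a three-dimensional polytope.

### 4.1 | Networks on a convex curve

A *network* is a directed multigraph on nodes $1,\dots,m$ with two ordered arcs leaving each node. Loops are allowed. Each arc is *short* or *long*, and for a given integer $\ell$ its length is $\ell$ or $\ell+1$ accordingly. The two arcs leaving a node carry probabilities with sum one. These are given at a *fixed* node and may be chosen arbitrarily at a *free* node.

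A *subdivision* of the network has as its states the nodes and some *line states*. Each line state has a single successor. Each arc $k\to j$ is replaced by a path from $k$ to $j$ of the same length, whose interior states are line states, each followed by its successor. The first arc of a free node is replaced by two such paths, which share its probability in a fixed ratio. Every line state lies on a path. Paths may merge, but their first line states, called *heads*, are distinct.

A choice of probabilities at the free nodes defines a stochastic matrix on the states. A line state moves to its successor, and a node moves to the heads of its paths with the probabilities of these paths. Let $\mathcal M$ be the set of all these matrices.

Let $M\in\mathcal M$, let $D$ be a positive diagonal matrix, and let $z\ne0$. Eliminating the line states identifies $\ker(DM-zI)$ with the solution space of
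$$g_k=\sum_{\pi}p_\pi D_\pi z^{-|\pi|}g_{j(\pi)},\qquad k=1,\dots,m.\tag{1}$$
Here $\pi$ runs over the paths leaving $k$, with probability $p_\pi$, length $|\pi|$, and end $j(\pi)$. The factor $D_\pi$ is the product of the $D_{ii}$ along $\pi$, omitting the final state.

**Lemma 2.** *Fix a rational $\kappa\in(0,1/20]$. There is an integer $\ell_0=O(\log(m+1))$, depending only on $m$ and $\kappa$, with the following property. For every network with $m$ nodes, every $\ell\ge\ell_0$, and every $\delta\in(0,1]$, there are a subdivision with $N\le4m\ell$ states and vectors $\boldsymbol\xi,\boldsymbol\eta\in[0,1]^N$ such that, with $\zeta_i=(1+\delta\xi_i)\eta_i$:*

1. *The $\xi_i$ are distinct. The piecewise linear interpolant $F$ of the points $(\xi_i,\zeta_i)$ is convex, its slopes are at most $40\kappa$, and its domain contains every $\eta_i$.*
2. *$\mathcal M$ is the set of all stochastic $M$ with $M\boldsymbol\xi=\boldsymbol\eta$ and $M\boldsymbol\zeta=F(\boldsymbol\eta)$.*
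3. *The paths and $\boldsymbol\xi$ do not depend on the probabilities at the fixed nodes. For rational input, $\boldsymbol\xi$ and $\boldsymbol\eta$ are rational and computable in time polynomial in $\ell$ and the input size.*

*Proof.* *Step 1: the curve.* On $(3\kappa,1]$ define
$$\phi_0(x)=\frac{5\kappa-x}{x-3\kappa},\qquad\phi_1(x)=\frac{8\kappa x}{2-x},\qquad\phi=\max\{\phi_0,\phi_1\},\qquad\Phi(x)=(1+\delta x)\phi(x).$$
The second derivatives of $(1+\delta x)\phi_0$ and $(1+\delta x)\phi_1$ are
$$\frac{4\kappa(1+3\delta\kappa)}{(x-3\kappa)^3}\quad\text{and}\quad\frac{32\kappa(1+2\delta)}{(2-x)^3},$$
and both are at least $4\kappa$. Hence $\Phi(x)-2\kappa x^2$ is convex. The slopes of $\Phi$ are at most $\Phi'(1)=8\kappa\delta+16\kappa(1+\delta)\le40\kappa$.

Put $\mathcal I=[4\kappa,1]$, $\mathcal I_0=\phi_0^{-1}(\mathcal I)\subset[4\kappa,5\kappa]$, and $\mathcal I_1=[2/3,1]$. Then $\phi=\phi_i$ on $\mathcal I_i$, and $\phi(\mathcal I_1)=[4\kappa,8\kappa]\supset\mathcal I_0$. The inverse branches $\psi_0:\mathcal I\to\mathcal I_0$ and $\psi_1:\mathcal I_0\to\mathcal I_1$ satisfy $|\psi_0'|\le2\kappa$ and $|\psi_1'|\le1/(9\kappa)$. Thus $\psi_0$ and $\psi_1\circ\psi_0$ map $\mathcal I$ into itself with Lipschitz constant at most $1/4$.

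For a word $u=u_1\cdots u_q$ made of the blocks $0$ and $10$, put $\psi_u=\psi_{u_1}\circ\dots\circ\psi_{u_q}$ and $\mathcal I_u=\psi_u(\mathcal I)$. Let
$$L_0=6+3\lceil\log_2(m+1)\rceil,\qquad d=(\kappa/2)^{L_0}.$$
The intervals $\mathcal I_0$ and $\mathcal I_1$ are more than $1/3$ apart, and $|\phi'|\le2/\kappa$ on both. Therefore, if $u$ and $u'$ differ in one of their first $L_0$ letters, then
$$\operatorname{dist}(\mathcal I_u,\mathcal I_{u'})\ge\tfrac13(\kappa/2)^{L_0-1}>2d.\tag{2}$$

*Step 2: the states.* Put $L=\ell-L_0-6$, and let $\ell_0$ be the least $\ell$ for which $4^{-L}<\kappa d^2$. Write $k$ with $\lceil\log_2(m+1)\rceil$ binary digits, and replace the digits $0$ and $1$ by $000$ and $100$. Call the result $\beta_k$, and set
$$w_k=10100\,\beta_k\,0^L .$$
Place node $k$ at $\xi_k=\psi_{0w_k}(1)$.

Give the two or three paths leaving $k$ distinct labels $\sigma\in\{000000,\,000100,\,100000\}$. The intervals $\mathcal I_{w_k\sigma}$ are disjoint. At a free node, the middle interval is assigned to the second arc. The word of a path is $w_k\sigma$ if its arc is short and $w_k\sigma0$ if it is long.

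If the path ends at $j$, its line states are the points $\psi_u(\xi_j)$, where $u$ runs over the nonempty suffixes of its word. The whole word gives the head. Equal points are identified. The successor of the line state at $\xi_i$ is the state at $\eta_i:=\phi(\xi_i)$. Each path then has the required length, and $N\le m(3\ell+1)$.

Every state lies in an interval $\mathcal I_{u0w_j}$, with $u$ empty for a node. In the word $u0w_j$, the pattern $101$ occurs only at the start of a copy of some $w_k$. So this word begins with $010100\beta_k$ only for node $k$, and with $10100\beta_k$ only for the heads of $k$. By (2), no other state lies within $2d$ of a node, and the only states in $\mathcal I_{w_k}$ are the heads of $k$. In addition, no head is the successor of a line state.

*Step 3: the nodes.* At a fixed node $k$, let $\eta_k$ be the mean of the positions of its two heads under the given probabilities.

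At a free node $k$, let the heads be at $s_0<s_1<s_2$. Let $R$ be the affine function that agrees with $\Phi$ at $s_0$ and $s_2$. Since $\phi$ increases on $\mathcal I_1$, the affine function $(1+\delta x)\phi(s_1)-R(x)$ is positive at $s_0$ and negative at $s_2$. Move the middle head to the zero $s_1'\in(s_0,s_2)$ of this function, keeping its successor and its $\eta$-value $\phi(s_1)$. Its point $(\xi,\zeta)$ now lies on the graph of $R$. Put $\eta_k=s_1'$.

In both cases $\eta_k$ and $\phi(\xi_k)$ lie in $\mathcal I_{w_k}$, which has length at most $4^{-L}$. Hence
$$|\zeta_k-\Phi(\xi_k)|<2\kappa d^2.$$
Because $\Phi-2\kappa x^2$ is convex, the point $(\xi_k,\zeta_k)$ lies above the supporting lines of $\Phi$ at $\xi_k\pm d$ and below the chord over $[\xi_k-d,\xi_k+d]$.

Replace the graph of $\Phi$ over each interval $[\xi_k-d,\xi_k+d]$ by two segments meeting at $(\xi_k,\zeta_k)$. For each free node, replace it over $[s_0,s_2]$ by the chord. All these closed intervals are disjoint. The new function is convex, is strictly convex outside them, and passes through every point $(\xi_i,\zeta_i)$. This proves assertion 1. It also shows that three of the points are collinear only when they are the heads of a free node.

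*Step 4: the transitions.* The equations in assertion 2 say that row $i$ of $M$ is a distribution with mean $\eta_i$ that gives equality in Jensen's inequality for $F$. Equality holds exactly when the support lies within two neighboring states or within the three heads of a free node.

For a line state, $\eta_i$ is the position of its successor, which is not a head, so all mass goes there. The heads of a fixed node are neighbors, so they receive the given probabilities. At a free node, the mass of the middle head is arbitrary, and the rest is divided between the outer heads in a fixed ratio. This proves assertion 2.

The positions were defined without using the probabilities. Each $\xi_i$ and $\eta_i$ is obtained by $O(\ell)$ applications of the fixed rational Möbius maps $\psi_0,\psi_1$, followed by a bounded number of arithmetic operations. This proves assertion 3. □

### 4.2 | From the curve to eigendata

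Let $\Lambda\in\mathbb R^{3\times3}$ have three distinct eigenvalues in the open unit disc, and write $\chi(z)=\det(zI_3-\Lambda)=z^3+\chi_2z^2+\chi_1z+\chi_0$. We need a number $r\in(0,1)$ with
$$1-40\kappa r>r+\chi_2>r^2+\chi_2r+\chi_1>\chi(r)>0.\tag{3}$$

**Lemma 3.** *Suppose that (3) holds. There is $\delta_0\in(0,1]$, independent of the network and uniform on compact sets of pairs $(r,\chi)$ satisfying (3), with the following property. Take the data of Lemma 2 with $\delta\le\delta_0$, and put $D=r\,\mathrm{Diag}(\mathbf e+\delta\boldsymbol\xi)$. Then there is $X\in\mathbb R^{(N+3)\times3}$, with $[\mathbf e\ X]$ of rank four, such that:*

1. *Each $C\in\mathcal S(X,\Lambda)$ determines a matrix $M\in\mathcal M$ and a probability vector $\boldsymbol\nu$. The unprescribed eigenvalues of $C$, together with one zero, form the spectrum of $D(M-\mathbf e\boldsymbol\nu^T)$.*
2. *Every $M\in\mathcal M$ arises from some $C\in\mathcal S(X,\Lambda)$.*

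*For rational input, $X$ is rational and computable in polynomial time.*

*Proof.* Put
$$t_i=r(1+\delta\xi_i),\qquad\tau_i=r(1+\delta\eta_i),\qquad y_i=t_i\tau_i=r^2(1+\delta\xi_i+\delta\zeta_i).$$
By Lemma 2, the piecewise linear interpolant $G$ of the points $(t_i,y_i)$ is convex, with slopes at most $r(1+40\kappa)<1-\chi_2$. Moreover,
$$\mathcal M=\{M\text{ stochastic}\mid M\mathbf t=\boldsymbol\tau,\ M\mathbf y=G(\boldsymbol\tau)\}.\tag{4}$$

Define $h_i=\chi_0+\chi_1t_i+\chi_2y_i+t_iG(\tau_i)$. We have $t_i\in[r,r(1+\delta)]$, while $y_i$ and $G(\tau_i)$ lie in $[r^2,r^2(1+\delta)^2]$. By (3), we can therefore choose $\delta_0$, with the stated uniformity, so that for all $i,j$,
$$1>t_i+\chi_2>y_i+\chi_2t_i+\chi_1>h_i>0\qquad\text{and}\qquad t_ih_j<h_i.\tag{5}$$

Consider the affine map
$$T(x_1,x_2,x_3)=(x_2,\ x_3,\ 1-\chi_0x_1-\chi_1x_2-\chi_2x_3)$$
and the $N+3$ points
$$\mathbf a=(0,0,0),\qquad\mathbf b=(0,0,1),\qquad\mathbf c=(0,1,1-\chi_2),\qquad\mathbf v_i=(1,t_i,y_i)/h_i .$$
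Since $\chi(1)\ne0$, the map has a fixed point $\mathbf o$. We have $T\mathbf x-\mathbf o=(\mathbf x-\mathbf o)A$, where $A$ is a companion matrix of $\chi$. Choose a real $S$ with $A=S\Lambda S^{-1}$, rational if $\Lambda$ is rational.

Let the rows of $X$ be $(\mathbf x-\mathbf o)S$, where $\mathbf x$ runs over the $N+3$ points. The points $\mathbf a,\mathbf b,\mathbf c,\mathbf v_1$ are affinely independent, which gives the rank condition. A solution $C$ amounts to a representation of each $T\mathbf x$ as a convex combination of the points. We examine its rows in turn.

*Rows $a$ and $b$.* We have $T\mathbf a=\mathbf b$ and $T\mathbf b=\mathbf c$. The first coordinate excludes every $\mathbf v_j$, so $C_{ab}=C_{bc}=1$.

*Row $c$.* We have $T\mathbf c=(1,\ 1-\chi_2,\ 1-\chi_1-\chi_2+\chi_2^2)$. The first coordinate shows that $\nu_j=C_{cj}/h_j$ defines a probability vector. One representation of $T\mathbf c$ is obtained by giving $\mathbf c,\mathbf b,\mathbf a,\mathbf v_1$, in this order, the four consecutive differences of the chain in (5) with $i=1$.

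*Row $i$.* We have
$$T\mathbf v_i=\frac{t_i}{h_i}\bigl(1,\tau_i,G(\tau_i)\bigr).$$
Let $y=\alpha t+\beta$ be the line of a piece of $G$ that contains $(\tau_i,G(\tau_i))$. The form $x_3-\alpha x_2-\beta x_1$ vanishes at $T\mathbf v_i$ and at $\mathbf a$, and it is nonnegative at every $\mathbf v_j$. It is positive at $\mathbf b$ and $\mathbf c$, because $\alpha<1-\chi_2$. Hence $C_{ib}=C_{ic}=0$.

Write $C_{ij}=t_iM_{ij}h_j/h_i$. The three coordinate equations become $M\mathbf e=\mathbf e$ and the two equations in (4). Conversely, for any $M\in\mathcal M$ these entries have row sums less than one by (5), and the remaining mass goes to $\mathbf a$. This proves assertion 2.

It remains to compute the map induced on the quotient by $\mathcal W$. Let $\mathbf f_k$ list the $k$th coordinates of the points, so that $\mathcal W=\operatorname{span}\{\mathbf e,\mathbf f_1,\mathbf f_2,\mathbf f_3\}$. For $\mathbf g\in\mathbb R^N$, let $\widehat{\mathbf g}$ have zeros at $a,b,c$ and the entry $g_j/h_j$ at $j$. The map $\mathbf g\mapsto\widehat{\mathbf g}+\mathcal W$ is onto, with kernel $\operatorname{span}\{\mathbf e\}$. The description of the rows gives
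$$C\widehat{\mathbf g}=\widehat{\mathbf g'}+(\boldsymbol\nu^T\mathbf g)\mathbf f_2,\qquad\mathbf g'=D(M-\mathbf e\boldsymbol\nu^T)\mathbf g .$$
Since $D(M-\mathbf e\boldsymbol\nu^T)\mathbf e=0$, assertion 1 follows. The claim on computation follows from the formulas for $X$. □

## 5 | THREE EIGENPAIRS

### 5.1 | Forced eigenvalues

**Theorem 2.** *For each $\varrho\in(0,1)$ there is $\epsilon>0$ with the following property. Let $\Lambda\in\mathbb R^{3\times3}$ have three distinct eigenvalues of modulus less than $\epsilon$. Let $\Sigma$ be a finite list of complex numbers $z$ with $0<|z|\le\varrho$. Then there are $n$ and $X\in\mathbb R^{n\times3}$ such that the StIEP-ED is solvable and every solution has $\Sigma$, with multiplicities, among its unprescribed eigenvalues.*

*Proof.* Choose $r\in(\varrho,1)$ and a rational $\kappa\in(0,1/20]$ with $r(1+40\kappa)<1$. Condition (3) holds for $\chi(z)=z^3$. It therefore holds whenever the roots of $\chi$ have modulus less than a suitable $\epsilon\in(0,1)$.

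Choose $J\ge1$ with $2^J>6|\Sigma|$. Form a network from $2^J$ complete binary trees, each with $J$ levels of nodes. The $2^J$ arcs leaving the last level of a tree go to the $2^J$ roots, one to each. All arcs are short and all nodes are fixed. Any stochastic matrix $K$ of order $2^J$ is the matrix of root-to-root probabilities for a suitable choice of the arc probabilities.

Take $\delta=\delta_0$ and $\ell\ge\ell_0$ with $(\varrho/r)^{J\ell}\le1/2$. By assertion 3 of Lemma 2, the matrix $D$ is determined before $K$ is chosen. The product of the $D_\pi$ along the route through tree $k$ to root $j$ is $r^{J\ell}\Omega_{kj}$, with $\Omega_{kj}\ge1$. Eliminating the other nodes reduces (1) to
$$(K\odot\Omega)\mathbf g=(z/r)^{J\ell}\mathbf g.\tag{6}$$

Let $\omega=e^{2\pi\mathrm i/3}$. For $|\mu|\le1/2$, the 3-by-3 circulant with entries $\frac13(1+2\operatorname{Re}(\mu\omega^{k-j}))$ is stochastic and has the eigenvalue $\mu$. For each entry $z$ of $\Sigma$, take two such blocks with $\mu=(z/r)^{J\ell}$. Let $B$ be the direct sum of all these blocks, padded with zeros to order $2^J$. Put $K_{kj}=B_{kj}/\Omega_{kj}$ for $j<2^J$, and use the last column to make $K$ stochastic.

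An eigenvector of a block for $\mu$, extended by zeros, vanishes at the last index and so solves (6). If $z$ occurs $q$ times in $\Sigma$, it follows that $\dim\ker(DM-zI)\ge2q$ for the single matrix $M\in\mathcal M$. Intersecting this kernel with $\boldsymbol\nu^T\mathbf g=0$ shows that $z$ is an eigenvalue of $D(M-\mathbf e\boldsymbol\nu^T)$ of multiplicity at least $2q-1\ge q$, for every $\boldsymbol\nu$. Lemma 3 completes the proof. □

### 5.2 | Complexity of the dominant problem

Solvability of the StIEP-ED is a linear feasibility problem. By Theorem 1, so is solvability of the dominant problem when $p\le2$.

**Theorem 3.** *For rational data with $p=3$, it is NP-hard to decide whether a dominant solution exists. This remains true when the StIEP-ED is known to be solvable and the prescribed eigenvalues are $-\theta,\pm\mathrm i\theta$ with $0<\theta<1/4$.*

*Proof.* We reduce from the NP-complete problem PARTITION [16]. Given a vector $\mathbf u$ of $q$ positive integers, it asks whether $\mathbf u^T\mathbf x=0$ for some $\mathbf x\in\{\pm1\}^q$.

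*Step 1: an interval family, after* [13]. Put $H=I_q+\mathbf u\mathbf u^T$ and $\gamma=1/(2+2\mathbf u^T\mathbf u)$. For $\mathbf x,\mathbf y\in[-1,1]^q$, let
$$B=\begin{bmatrix}-4qH&-4q\mathbf y\\\mathbf x^T&q-\gamma\end{bmatrix}.$$

Suppose that a partition $\mathbf x$ exists, and take $\mathbf y=\mathbf x$. Then $H\mathbf x=\mathbf x$. The subspace $\mathbf x^\perp\times\{0\}$ is invariant under $B$, with real eigenvalues at most $-4q$. The other two eigenvalues solve
$$s^2+(3q+\gamma)s+4q\gamma=0.$$
They are real and negative, have modulus less than $4q$, and have product $4q\gamma$. Thus all eigenvalues of this $B$ are real and at most $-\gamma$.

Suppose that no partition exists. Then
$$\mathbf x^TH^{-1}\mathbf x=\mathbf x^T\mathbf x-2\gamma(\mathbf u^T\mathbf x)^2\le q-2\gamma$$
at the vertices of the cube, and hence on the whole cube by convexity. For $s\ge0$, the sign of $\det(sI-B)$ is that of
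$$f(s)=s-q+\gamma+\mathbf x^T\Bigl(H+\frac{s}{4q}I_q\Bigr)^{-1}\mathbf y .$$
The Cauchy–Schwarz inequality gives $f(\gamma)\le0$, while $f(s)\to\infty$ as $s\to\infty$. Thus every $B$ in the family has a real eigenvalue at least $\gamma$.

*Step 2: a network.* Let
$$\widehat B=\begin{bmatrix}B&-B\mathbf e\\0&0\end{bmatrix},\qquad K=(1-\sigma)I_{q+2}+\sigma\Bigl(\frac{\mathbf e\mathbf e^T}{q+2}+\varepsilon\widehat B\Bigr).$$
Here $\varepsilon\in(0,1)$ is a rational of polynomial size with $|\varepsilon\widehat B_{ij}|\le1/(q+2)$ for all $\mathbf x,\mathbf y$. The number $\sigma\in(0,1/2]$ is chosen in Step 3. The matrix $K$ is stochastic. By (F3), its eigenvalues are $1$ and
$$\mu=1-\sigma+\sigma\varepsilon s,\qquad s\text{ an eigenvalue of }B.\tag{7}$$
Since $\|\varepsilon B\|_\infty<1$, the numbers (7) differ from $1$, and those that are real lie in $(0,1)$.

Each variable $x_j$ or $y_j$ occurs in just two entries of $K$. They lie in the same row, and the coefficients are $c$ and $-c$ for some $c>0$. Give each entry a *fixed mass* equal to its minimum over all $\mathbf x,\mathbf y$, and give each variable a *packet* of mass $2c$. The matrices $K$ are exactly those obtained by splitting each packet arbitrarily between its two entries. A row has at most $2q+2$ fixed masses and packets, of total mass one.

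Take the least $J$ with $2^{J-2}\ge2q+2$. For each row create a root node. Its two arcs, one short and one long, have probability $1/2$ and lead to the top of a complete binary tree with $J-1$ levels. All other arcs are short. Fix the probabilities in the tree so that the nodes of its last level are reached with the masses of the row, padded by zeros.

At a node representing a fixed mass, both arcs lead to the root indexed by its column. A node representing a packet is free, and its arcs lead to the two corresponding roots. The arcs of unused nodes lead to any root.

The number $m$ of nodes is $O(q^2)$ and does not depend on $\sigma$. Take $\kappa=1/40$ and $\ell=\ell_0$, and put $E=J\ell+1$. By (1) with $D=I$, a number $z\ne0$ is an eigenvalue of $M\in\mathcal M$ exactly when
$$2z^E=\mu(1+z)\tag{8}$$
for an eigenvalue $\mu$ of the corresponding $K$. The eigenvalue $1$ of $M$ has geometric multiplicity one. It is therefore simple, because the powers of $M$ are bounded.

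*Step 3: a gap.* The function $\Psi(s)=2s^E/(1+s)$ increases from $0$ to $1$ on $[0,1]$, with $\Psi'\le2E$. Put
$$z_0=1-\frac1{4E^3},\qquad\sigma=1-\Psi(z_0)\le\frac1{2E^2},\qquad\Delta=\frac{\sigma\varepsilon\gamma}{2E}\le\frac1{4E^3}.$$

Let $z\ne1$ solve (8) with $\mu=1$. Then $|z|\le1$ and $1+2(z+\dots+z^{E-1})=0$. Hence
$$2E-1=\Bigl|2\sum_{k=1}^{E-1}(1-z^k)\Bigr|\le E(E-1)|1-z|,$$
so $|1-z|\ge2/E$. On the other hand,
$$|1-z|^2\le4-|1+z|^2=4-4|z|^{2E}\le8E(1-|z|).$$
Together these give $|z|\le1-1/(2E^3)\le z_0-\Delta$.

If a partition exists, the choice made in Step 1 puts all the numbers (7) in $(0,\Psi(z_0)-\sigma\varepsilon\gamma]$. For these, (8) implies $\Psi(|z|)\le\mu$, and so $|z|\le z_0-\Delta$. If no partition exists, every $K$ has an eigenvalue $\mu\in[\Psi(z_0)+\sigma\varepsilon\gamma,1)$. Then $M$ has the eigenvalue $\Psi^{-1}(\mu)\in[z_0+\Delta,1)$. By (F3), we obtain the following alternative, in which $\boldsymbol\nu$ ranges over all probability vectors:

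- If a partition exists, some $M\in\mathcal M$ has $\rho(M-\mathbf e\boldsymbol\nu^T)\le z_0-\Delta$ for every $\boldsymbol\nu$.
- Otherwise, every $M\in\mathcal M$ has $\rho(M-\mathbf e\boldsymbol\nu^T)\ge z_0+\Delta$ for every $\boldsymbol\nu$.

*Step 4: the eigendata.* Put $r=1/4$, $\theta=rz_0$, and
$$\Lambda=\theta\,\mathrm{blkdiag}\Bigl(\begin{bmatrix}0&1\\-1&0\end{bmatrix},-1\Bigr).$$
Then $\chi(z)=(z+\theta)(z^2+\theta^2)$, and (3) reads
$$\tfrac34>r+\theta>r^2+r\theta+\theta^2>(r+\theta)(r^2+\theta^2)>0.$$
This holds for all $\theta\in[0,1/4]$, so $\delta_0$ may be taken to be an absolute rational constant. With $\bar N=4m\ell$, put
$$\delta=\min\bigl\{\delta_0,\ (\Delta/(12\bar N))^{\bar N}\bigr\}.$$
All these numbers have polynomial bit size. Lemmas 2 and 3 therefore produce $X$ in polynomial time, and $\mathcal S(X,\Lambda)\ne\emptyset$.

Let $A=M-\mathbf e\boldsymbol\nu^T$. Then $\|A\|_2\le2\sqrt N$ and $\|r^{-1}DA-A\|_2\le2\delta\sqrt N$. By (F4),
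$$|\rho(r^{-1}DA)-\rho(A)|\le6\sqrt N\,\delta^{1/N}\le\Delta/2 .$$
By Lemma 3, a solution is dominant exactly when $\rho(r^{-1}DA)\le z_0$. Step 3 now shows that a dominant solution exists if and only if a partition exists. □

*Remark 1.* Consider minimizing the second largest eigenvalue modulus over a nonempty set $\mathcal S(X,\Lambda)$. For $p\le2$ the minimum equals $\rho(\Lambda)$, by Theorem 1. For $p=3$ it is NP-hard to decide whether it equals $\rho(\Lambda)$, since the three eigenvalues in Theorem 3 have the same modulus.

*Remark 2.* The hardness extends to every fixed $p>3$. Replace the data of Theorem 3 by $\mathrm{blkdiag}(X,1)$ and $\mathrm{blkdiag}(\Lambda,\theta)$. Every new solution is block lower triangular, with diagonal blocks $C\in\mathcal S(X,\Lambda)$ and $\theta$. Every such $C$ occurs, because $0\in P$. The unprescribed eigenvalues are unchanged, and the step can be repeated.

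## 6 | AN EXAMPLE OF ORDER FIVE

For $p=3$, the smallest order with an unprescribed eigenvalue is five. Already in this order, arbitrarily small prescribed eigenvalues can force the chain to be periodic.

**Example 1.** Let $0<\epsilon<1$, $\alpha=(1+\epsilon^2)/2$, and $\beta=1-\alpha$. Put $\Lambda=\mathrm{Diag}(\epsilon,-\epsilon,0)$ and
$$X=\begin{bmatrix}\epsilon&-\epsilon&0\\-\epsilon&\epsilon&0\\1&1&\beta^2\\-1&-1&-\alpha\beta\\1&1&\alpha^2\end{bmatrix},\qquad C=\begin{bmatrix}0&0&\alpha&\beta&0\\0&0&0&\alpha&\beta\\1&0&0&0&0\\0&1&0&0&0\\1&0&0&0&0\end{bmatrix}.$$
Then $CX=X\Lambda$. The vector $\mathbf w=(1,1,-\alpha,-1,-\beta)^T$ spans $\mathcal W^\perp$ and satisfies $\mathbf w^TC=-\mathbf w^T$. Any solution has the form $C+\mathbf u\mathbf w^T$. Each row of $C$ has a zero where $\mathbf w$ is positive and a zero where $\mathbf w$ is negative, so nonnegativity forces $\mathbf u=0$. Thus $C$ is the only solution, and its unprescribed eigenvalue is $-1$.

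The failure of dominance also occurs on an open set of solvable data. The matrix $C$ is irreducible, so its stationary distribution $\boldsymbol\pi$ is positive. For $0<\gamma<1$, the data $(X,\gamma\Lambda)$ have the positive solution $\gamma C+(1-\gamma)\mathbf e\boldsymbol\pi^T$. Since $[\mathbf e\ X]$ has full column rank, all data near $(X,\gamma\Lambda)$ are solvable too. By compactness, every solution for data sufficiently close to $(X,\Lambda)$ is close to $C$, and so has an eigenvalue close to $-1$.

## 7 | CONCLUDING REMARKS

For row stochastic matrices, one or two feasible eigenpairs can always be made dominant. Three eigenpairs can force any finite list of nonzero eigenvalues in the open unit disc, and deciding whether they can be made dominant is NP-hard. Unless P = NP, no polynomial-time method for the StIEP-ED can therefore decide dominance exactly once $p\ge3$.

The reduction uses an exponentially small gap, so it does not exclude good approximation algorithms for the least subdominant modulus. We have not treated prescribed entries or column stochastic matrices. We also do not know whether three eigenpairs with eigenvalues in the open unit disc can force a second eigenvalue equal to $1$.

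## REFERENCES

1. Chu MT, Golub GH. Inverse eigenvalue problems: Theory, algorithms, and applications. Oxford University Press; 2005.
2. Yao T-T, Bai Z-J, Zhao Z. A Riemannian variant of the Fletcher–Reeves conjugate gradient method for stochastic inverse eigenvalue problems with partial eigendata. Numer Linear Algebra Appl. 2018;e2221.
3. Dmitriev N, Dynkin E. On characteristic roots of stochastic matrices. Izv Akad Nauk SSSR Ser Mat. 1946;10:167–184.
4. Karpelevič FI. On the characteristic roots of matrices with nonnegative elements. Izv Akad Nauk SSSR Ser Mat. 1951;15:361–383.
5. Kirkland S, Laffey T, Šmigoc H. The Karpelevič region revisited. J Math Anal Appl. 2020;490:124332.
6. Verbeken B, Ginis V. The nonnegative inverse eigenvalue problem in orders four and five: A constructive criterion and regions for eigenvalues ordered by modulus. arXiv:2612.06145; 2026.
7. Benvenuti L, Farina L. A tutorial on the positive realization problem. IEEE Trans Automat Control. 2004;49:651–664.
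8. Gantmacher FR, Krein MG. Oscillation matrices and kernels and small vibrations of mechanical systems. Revised ed. AMS Chelsea; 2002.
9. Schoenberg IJ, Whitney A. A theorem on polygons in n dimensions with applications to variation-diminishing and cyclic variation-diminishing linear transformations. Compos Math. 1951;9:141–160.
10. Goodman TNT, Micchelli CA. Corner cutting algorithms for the Bézier representation of free form curves. Linear Algebra Appl. 1988;99:225–252.
11. Sutherland IE, Hodgman GW. Reentrant polygon clipping. Commun ACM. 1974;17:32–42.
12. Lind D, Marcus B. An introduction to symbolic dynamics and coding. Cambridge University Press; 1995.
13. Blondel V, Tsitsiklis JN. NP-hardness of some linear control design problems. SIAM J Control Optim. 1997;35:2118–2127.
14. Horn RA, Johnson CR. Matrix analysis. 2nd ed. Cambridge University Press; 2013.
15. Elsner L. An optimal bound for the spectral variation of two matrices. Linear Algebra Appl. 1985;71:77–80.
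16. Garey MR, Johnson DS. Computers and intractability: A guide to the theory of NP-completeness. Freeman; 1979.
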